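\documentclass[12pt]{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\APA}{\textsf{APA}}
\newcommand{\Ainit}{\ensuremath{A_{\mathbf{0}}}}
\newcommand{\Rp}{\ensuremath{R_{\mathbf{p}}}}
\newcommand{\ph}{\mathrm{ph}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\odd}{\mathsf{odd}}
\newcommand{\even}{\mathsf{even}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Cross}{\mathsf{Cross}}
\newcommand{\Erase}{\mathsf{Erase}}
\newcommand{\Choose}{\mathsf{Choose}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\per}{\mathit{erase}}
\newcommand{\pch}{\mathit{choose}}
\newcommand{\pbr}{\mathit{branch}}
\newcommand{\pbit}{\mathit{bit}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}

\begin{document}
\title{Realisability of Dynamics in \\ Abstract Persuasion Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
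\institute{}
\maketitle

\begin{abstract}
Abstract Persuasion Argumentation (\APA) is known to simulate Minsky machines when infinitely many arguments are available. We ask which finite-state evolutions of acceptability it can realise exactly, that is, up to bisimilarity and with auxiliary arguments allowed. When reference sets are unconstrained, as in the definition of reachability in \APA, we show that it is undecidable whether a finite specification is realised by a finite framework. In the same setting, a finite specification is realisable if every node has a loop, or if every node has at most three successors. The number three is sharp for frameworks with a finite initial state. If a reference set may instead be fixed, every finite specification is realisable.
\end{abstract}

\section{Introduction}
A framework of Abstract Persuasion Argumentation (\APA) \cite{ArisakaSatoh18} is a Dung framework \cite{Dung95} whose visible arguments change over time. The changes come from acts of persuasion, in which one argument brings out a second, or has a second replaced by a third. Any non-empty set of available acts may take place in one transition. A reference set of arguments can block an act by attacking its persuader.

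Arisaka \cite{Arisaka19} encoded two-counter Minsky machines into attack-free frameworks with infinitely many arguments. The aim was to show that argumentation dynamics can be described without moving far from Dung's theory. Simulation does not fully answer that question. The encoding matches every run of the machine, but it also has other runs: for instance, the act that advances the control state may be executed without the act that updates the counter. A framework that describes a debate should have the intended evolutions and no others.

In this work, we ask when such a framework exists. A \emph{specification} is a finite graph whose nodes say which arguments of a given topic are acceptable. A framework, which may use any auxiliary arguments, \emph{realises} the specification if the two are bisimilar. As in the definition of reachable states in \cite{Arisaka19,ArisakaSatoh18}, each transition may use any reference set unless we say otherwise. We prove the following.
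\begin{enumerate}
\item A specification is realised by a finite framework if every node has at most three successors, or if every node has a loop. If the reference set may be fixed, then every specification is (Theorem~\ref{thm:positive}).
\item Three cannot be replaced by four. No framework with a finite initial state, even one with infinitely many arguments, realises the debate in which two parties take turns to choose one of four positions (Theorem~\ref{thm:limit}).
\item It is undecidable whether a specification is realised by a finite framework. The same holds for frameworks with infinitely many arguments of which boundedly many are visible at a time (Theorem~\ref{thm:main}).
\end{enumerate}
The third result is the main one. It rules out any decidable characterisation of the dynamics of finite frameworks, although every object involved is finite. Its proof shows that a specification can force a framework to split into two pairs of arguments that never learn of each other. We then let the three moves of each pair carry a hidden bit, and make these bits obey equations that describe a Minsky machine.

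Realisability has been studied for static argumentation semantics \cite{Dunne15,Linsbichler16}. For \APA, Arisaka and Ito \cite{ArisakaIto20} remark that Turing-completeness does not supply a handshake between two acts, and they extend the formalism with one. We know of no earlier theorem on exact realisability in \APA. Our bookkeeping of who moved last uses the idea of bounded time-stamps \cite{IsraeliLi93}. That two mutually uninformed components make synthesis undecidable is familiar from Pnueli and Rosner \cite{PnueliRosner90}. There the architecture is part of the input, whereas here the specification has to force it. In modal logic, recognising images of products of three or more frames is undecidable \cite{HHK02}, and counting constraints on images of two-factor products appear in \cite{HKKM19}.

\section{Technical Backgrounds}
\textbf{Two-counter Minsky machines.} A machine has a finite set $Q$ of states, including a non-halting initial state $q_0$ and halting states $q_{\mathrm{yes}}$ and $q_{\mathrm{no}}$. Its configurations are the members of $Q\times\mathbb{N}\times\mathbb{N}$. Each non-halting state $q$ has exactly one instruction. The instruction $(q,i,q',\epsilon)$ increments counter $i$ and goes to $q'$. The instruction $(q,i,q',q'')$ goes to $q'$ if counter $i$ is $0$, and otherwise decrements it and goes to $q''$. The machine \emph{accepts} if its run from $(q_0,0,0)$ reaches $q_{\mathrm{yes}}$, and \emph{rejects} if that run reaches $q_{\mathrm{no}}$.

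Let $\varphi_e$ be the $e$-th partial recursive function. From $e$ one can compute a machine that accepts iff $\varphi_e(e)=0$ and rejects iff $\varphi_e(e)=1$ \cite{Minsky67}. These two sets of indices are effectively inseparable. Hence a set that includes the first and misses the second is undecidable, and it is $\Sigma^0_1$-complete if it is recursively enumerable \cite{Rogers67}.

\medskip\noindent\textbf{\APA\ frameworks.} A framework consists of a set $A$ of arguments, attacks $R\subseteq A\times A$, acts $\Rp\subseteq A\times(A\cup\{\epsilon\})\times A$, and an initial state $\Ainit\subseteq A$. We identify a state with its set of visible arguments. An act $\alpha=(p_\alpha,c_\alpha,r_\alpha)$ has \emph{persuader} $p_\alpha$ and \emph{result} $r_\alpha$. It is an \emph{inducement} if $c_\alpha=\epsilon$, and otherwise it \emph{converts} $c_\alpha$. It is \emph{enabled} in a state $S$ if $p_\alpha\in S$ and $c_\alpha\in S\cup\{\epsilon\}$. For a non-empty set $\Gamma$ of enabled acts, put
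\[
S[\Gamma]=(S\setminus\{c_\alpha\mid\alpha\in\Gamma\})\cup\{r_\alpha\mid\alpha\in\Gamma\}.
\]
For a reference set $A_x\subseteq A$, there is a transition $S\hookrightarrow^{A_x}S[\Gamma]$ whenever no member of $A_x\cap S$ attacks a persuader of $\Gamma$. We write $S\hookrightarrow S'$, and call $S'$ a \emph{successor} of $S$, if $S\hookrightarrow^{A_x}S'$ for some $A_x$. Since $A_x$ may be empty, the successors of $S$ are all the sets $S[\Gamma]$. A state is \emph{reachable} if a $\hookrightarrow$-path leads to it from $\Ainit$. A framework is \emph{finite} if $A$ is finite, and \emph{bounded} if there is a finite bound on the sizes of its reachable states.

\medskip\noindent\textbf{State-wise acceptability.} A set $E\subseteq S$ is \emph{admissible} in $S$ if it has no internal attack, it attacks every visible attacker of its members, and no transition $S\hookrightarrow^{E}S'$ removes one of its members. An argument is \emph{acceptable} in $S$ if it lies in such a set. Our results are the same if the last condition is dropped, which gives Dung's notion. Our negative results use only that acceptability is determined by the state.

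\medskip\noindent\textbf{Specifications.} A specification $K$ is a finite directed graph with a root $s_0$ from which all nodes are reachable, together with a finite set $O$ of topic arguments and a label $\ell(s)\subseteq O$ for each node $s$. A framework \emph{realises} $K$ if there is a relation between its reachable states and the nodes of $K$ that relates $\Ainit$ to $s_0$, such that whenever $S$ is related to $s$:
\begin{itemize}
\item the members of $O$ acceptable in $S$ are exactly those of $\ell(s)$;
\item every successor of $S$ is related to a successor of $s$, and every successor of $s$ has a successor of $S$ related to it.
\end{itemize}
It realises $K$ \emph{under the fixed reference set} $A_x$ if this holds with $\hookrightarrow^{A_x}$ in place of $\hookrightarrow$.

A \emph{projection} from a rooted graph to $K$ is a map $h$ on its reachable vertices that sends the root to $s_0$ and sends the successors of each $S$ onto the successors of $h(S)$. If $\ell$ is injective, then a relation as above is a projection.

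\begin{lemma}\label{lem:basic}
(a) If no reachable state is its own successor, then every act $\alpha$ enabled in a reachable state is a conversion with $c_\alpha\neq r_\alpha$.

(b) Let conversions $\alpha_1,\dots,\alpha_k$ be enabled in $S$, with $c_{\alpha_i}\notin\{p_{\alpha_j},c_{\alpha_j}\}$ and $r_{\alpha_i}\neq c_{\alpha_j}$ for all $i<j$. Then they can be executed one at a time in this order, and the outcome is $S[\{\alpha_1,\dots,\alpha_k\}]$.
\end{lemma}
\begin{proof}
(a) An inducement can be repeated, and the repetition changes nothing. A conversion with $c_\alpha=r_\alpha$ changes nothing either. (b) No act removes an argument that a later act needs or that an earlier act has produced. \qed
\end{proof}

\section{Encoding of Specifications into \APA}
An \emph{agent system} has finitely many agents with pairwise disjoint finite sets of values. A configuration is a set containing one value of each agent, and one configuration is initial. Agent $i$ has a partial function $f_i$ from configurations to its values. In a step from $S$, any non-empty set of agents with $f_i(S)$ defined \emph{move} together, each taking the value $f_i(S)$. The system is \emph{pairwise} if, for each value $x$ of each agent $i$, there is one other agent whose value determines $f_i(S)$, and whether it is defined, for all $S\ni x$. Every system of two agents is pairwise.

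\begin{lemma}\label{lem:agents}
If an agent system has a projection $h$ to $K$, then some finite framework realises $K$ under a fixed reference set. If the system is also pairwise, then some finite framework realises $K$.
\end{lemma}
\begin{proof}
Take the values as arguments, with the initial configuration visible. Add an argument $d_S$ for each reachable configuration $S$, and arguments $o,\bar o$ for each $o\in O$. These are initially visible and are never converted. Let every value outside $S$ attack $d_S$, let $d_S$ attack $\bar o$ when $o\in\ell(h(S))$, and let $\bar o$ attack $o$.

Suppose that the visible values form $S$. Then $d_S$ has no visible attacker, while every other $d_{S'}$ has a visible attacker that nothing attacks. So $\{d_S,o\}$ is admissible if $o\in\ell(h(S))$, and otherwise no admissible set contains $o$.

It remains to make the transitions agree with the steps of the system. For the first claim, use the acts $(d_S,x,f_i(S))$, where $x$ is the value of agent $i$ in $S$, and fix the set of all values as the reference set. For the second, use instead the acts $(y,x,x')$, where an agent with value $x$ moves to $x'$ when the agent it consults has value $y$. \qed
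\end{proof}

An agent cannot tell who else is moving with it. The next lemma lets the resulting configuration record this.

\begin{lemma}\label{lem:stamps}
Let $k\ge2$, let $B'\subseteq B$ be finite sets, and let $b_0\in B$. Let $\delta(b,I)\in B$ be given for all $b\in B'$ and $\emptyset\ne I\subseteq\{1,\dots,k\}$. There are a system of $k$ agents and a map $h$ from its reachable configurations to $B$, with initial value $b_0$, such that all agents can move if $h(S)\in B'$, none can otherwise, and a move of $I$ changes $h(S)$ to $\delta(h(S),I)$.
\end{lemma}
\begin{proof}
Agent $i$ holds $b_i\in B$, a stamp $u_i$, and a stamp $w_{ij}$ for each $j\ne i$. Stamps lie in $\{0,\dots,k\}$. Initially $b_i=b_0$ and all stamps are $0$. Put
\[
I(S)=\{i\mid u_i\neq w_{ji}\text{ for all }j\neq i\}.
\]
Let $h(S)=b_0$ if $I(S)=\emptyset$, and $h(S)=\delta(b_{\min I(S)},I(S))$ otherwise. When $h(S)\in B'$, a move of agent $i$ sets $b_i:=h(S)$, sets $w_{ij}:=u_j$ for all $j\neq i$, and replaces $u_i$ by the least stamp different from $u_i$ and from the $k-1$ stamps $w_{ji}$.

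Let a move of $I$ lead from $S$ to $S'$. If $i\in I$, then each new $w_{ji}$ is the old $w_{ji}$ or the old $u_i$, so $i\in I(S')$. If $i\notin I$, then $w_{ji}=u_i$ in $S'$ for any $j\in I$. Hence $I(S')=I$ and $h(S')=\delta(h(S),I)$. \qed
\end{proof}

\begin{theorem}[Realisable specifications]\label{thm:positive}
Let $K$ be a specification.
\begin{enumerate}
\item Some finite framework realises $K$ under a fixed reference set.
\item If every node has at most three successors, some finite framework realises $K$.
\item If every node has a loop, some finite framework realises $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
For 1, take $k\geq 2$ such that no node has more than $2^k-1$ successors. For each node $s$ that has a successor, let $\delta(s,\cdot)$ map onto the successors of $s$. Apply Lemmas~\ref{lem:stamps} and~\ref{lem:agents}. For 2, do the same with $k=2$.

For 3, choose $k\ge1$ and maps $\delta(s,\cdot)$ from $\mathbb{F}_2^k$ onto the successors of $s$, with $\delta(s,0)=s$. We use a leader and followers $0,\dots,k-1$. The \emph{time} $t$ is the number of moves the leader has made. A follower's move is \emph{dated} by the time just before its step. Let $b^t_i$ be the parity of the number of moves of follower $i$ dated $t$, and put $s_{t+1}=\delta(s_t,b^t)$. For $t<0$, put $s_t=s_0$ and $b^t=0$. We arrange that the configuration determines $s_t$.

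All arrays below have entries in $\mathbb{F}_2$, are indexed modulo $2k$, and are initially zero. Follower $i$ holds an array $w_i$. Its move reads $t\bmod 2k$ from the leader and flips $w_i[t]$. The leader holds $t\bmod2k$, a node $s$ (initially $s_0$), and arrays $c_i,e_i$ for each $i$. Its move consults only follower $j=t\bmod k$, and does the following in order:
\begin{enumerate}
\item $c_j:=w_j$;
\item $s:=\delta\bigl(s,(c_i[t-k]+e_i[t-k])_{i<k}\bigr)$;
\item $e_i[t-k]:=c_i[t-k]$ for all $i$, and $t:=t+1$.
\end{enumerate}
This system is pairwise. The entry $w_i[r]$ is the parity of the number of moves of $i$ so far with date congruent to $r$. We claim that $e_i[r]$ is the same parity restricted to dates below $t-k$, and that $s=s_{t-k}$.

Consider a move of the leader at time $t$. If $t\ge k$, then after the first assignment each $c_i$ is a copy of $w_i$ taken at a time in $(t-k,t]$. It therefore counts all moves dated at most $t-k$, and no later date congruent to $t-k$ has yet occurred. If $t<k$, then $c_i[t-k]=e_i[t-k]=0$. In both cases $c_i[t-k]+e_i[t-k]=b_i^{t-k}$, so the claim is preserved.

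It follows that $b_i^{t'}=w_i[t']+e_i[t']$ for $t-k\le t'<t$. So $s_t$ is a function $h$ of the configuration. A step without the leader leaves $h$ unchanged, which matches a loop of $K$. A step with the leader changes $s_t$ to $\delta(s_t,b^t)$, and a suitable choice of accompanying followers gives $b^t$ any desired value. Thus $h$ is a projection, and Lemma~\ref{lem:agents} applies. \qed
\end{proof}

\section{A Limit on Branching}
A \emph{triangle} consists of edges $s\to s'\to s''$ and $s\to s''$. The nodes need not be distinct, so a loop is a triangle. A debate in which two parties strictly alternate has no triangle.

A single state can have many successors without creating a triangle, since one argument may be converted into several results. However, all of these conversions may also happen at once. We show that for this reason such branching cannot be kept up.

\begin{theorem}[Branching limit]\label{thm:limit}
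If $\Ainit$ is finite and there is no triangle among the reachable states, then some reachable state has at most three successors.

Consequently, a triangle-free specification with injective labels, in which every node has exactly $d$ successors, is realised by a framework with a finite initial state iff $d\le3$.
\end{theorem}
\begin{proof}
Suppose that every reachable state has at least four successors. Lemma~\ref{lem:basic}(a) applies. Call a reachable state \emph{lean} if it has the least size among reachable states; this size is finite. If $\alpha$ is enabled in a lean state $S$, then $r_\alpha\notin S$ and $S[\{\alpha\}]$ is lean.

Let $S_1,S_2$ be lean states, possibly equal, that are included in a reachable state $T$. Let $\alpha$ be enabled in $S_1$ and $\beta$ in $S_2$. We claim that
\begin{equation}\label{eq:mutual}
c_\alpha\neq c_\beta\quad\text{implies}\quad p_\alpha=c_\beta\text{ and }p_\beta=c_\alpha .
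\end{equation}
Apply Lemma~\ref{lem:basic}(b) in $T$ to both orders of $\alpha,\beta$. As there is no triangle, we have $p_\beta=c_\alpha$ or $r_\alpha=c_\beta$, and we also have $p_\alpha=c_\beta$ or $r_\beta=c_\alpha$. If $r_\alpha=c_\beta$, then $c_\beta\notin S_1$, so $p_\alpha\ne c_\beta$ and hence $r_\beta=c_\alpha$. This gives the loop $T[\{\alpha,\beta\}]=T$. So $r_\alpha\neq c_\beta$, and by symmetry $r_\beta\ne c_\alpha$. This proves (\ref{eq:mutual}).

Now let $\mathcal{F}$ be a non-empty family of lean states, all included in one reachable state $T$. We find $x\in\bigcap\mathcal{F}$ that can be converted into at least two different results in every member of $\mathcal F$. Consider the acts enabled in some member.
\begin{description}
\item[Case 1] They all convert the same argument $x$. Each member has at least four successors, so $x$ is as required.
\item[Case 2] They convert two different arguments $y$ and $z$. By (\ref{eq:mutual}), an act converting a third argument would have both $y$ and $z$ as its persuader. So, by (\ref{eq:mutual}) again, each act has the form $(z,y,\cdot)$ or $(y,z,\cdot)$. Every member enables some act, so it contains $y$ and $z$ and enables all these acts. There are at least three of them, since two acts give at most three successors. One of $y,z$ is therefore as required.
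\end{description}
Execute in $T$ all the conversions of $x$ that are enabled in members of $\mathcal F$. The new state includes every member of the family
\[
\mathcal{F}'=\{S[\{\alpha\}]\mid S\in\mathcal{F},\ \alpha\text{ is enabled in }S,\ c_\alpha=x\}
\]
of lean states. Each $S$ contributes at least two results, so $\bigcap\mathcal{F}'=(\bigcap\mathcal{F})\setminus\{x\}$. Starting from a single lean state and repeating, we obtain an infinite strictly decreasing sequence of finite sets, a contradiction.

For the consequence, a projection sends triangles to triangles, and a state has at least as many successors as its image. This excludes $d\ge4$. Theorem~\ref{thm:positive} covers $d\le3$. \qed
\end{proof}

The debate of the introduction is an instance with $d=4$. It has four nodes for each party, all edges between nodes of different parties, and $\ell(s)=\{s\}$.

\section{Encoding of Minsky Machines into Specifications}
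\textbf{Forcing two independent pairs.} Call a state $S$ \emph{split} if its enabled acts are exactly
\[
(y,x,x'),\ (x,y,y')\qquad\text{and}\qquad(w,z,z'),\ (z,w,w'),
\]
where $x,y,z,w$ are distinct and $x',y',z',w'\notin S$. The first two acts form a \emph{pair}, and so do the last two. A \emph{move} of a pair is one of its three non-empty subsets. If $\Gamma$ and $\Delta$ are moves of different pairs, then each leaves the other pair enabled, and
\begin{equation}\label{eq:diamond}
S[\Gamma][\Delta]=S[\Delta][\Gamma]=S[\Gamma\cup\Delta].
\end{equation}

\begin{lemma}\label{lem:split}
In a bounded framework, suppose that every reachable state $S$ has at least eight successors, and that none of them is $S$ itself or the end of a path of three transitions from $S$. Let $T$ be a reachable state of the greatest size. Then $T$ and all states reachable from $T$ are split.
\end{lemma}
\begin{proof}
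Lemma~\ref{lem:basic}(a) applies. Moreover, no three acts satisfy the hypothesis of Lemma~\ref{lem:basic}(b) in a reachable state. In $T$, each argument can be converted into at most one result outside $T$, since two such conversions together would give a larger state.

\emph{Step 1: all acts enabled in $T$ have their results outside $T$.} Say that an act \emph{merges} in $S$ if it is enabled in $S$ and its result is in $S$. For reachable $S$, the arcs $c_\alpha\to r_\alpha$ of the merging acts form an acyclic graph, because executing a cycle would leave $S$ unchanged.

Put $T_0=T$. While some act merges in $T_{i-1}$, choose such an act $\mu_i$ for which $c_{\mu_i}$ has no incoming arc, and put $T_i=T_{i-1}[\{\mu_i\}]=T_{i-1}\setminus\{c_{\mu_i}\}$. The process ends at some $T_m$. An act enabled in $T_m$ is enabled in every $T_i$. Its result is not in $T_m$, and by the choice of $\mu_i$ it is not any $c_{\mu_i}$. So its result is outside $T$, and is determined by the converted argument. A successor of $T_m$ is therefore determined by the set of arguments converted. As $2^3-1<8$, at least four arguments can be converted in $T_m$.

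Suppose $m\geq1$. Take three acts enabled in $T_m$ that convert distinct arguments, none of them $r_{\mu_m}$. Let $\beta$ be one of these acts. One of the other two, say $\alpha$, does not convert $p_\beta$. Then $\mu_m,\alpha,\beta$ satisfy the hypothesis of Lemma~\ref{lem:basic}(b) in $T_{m-1}$, which is impossible. So $m=0$.

\emph{Step 2: $T$ is split.} Take any four acts enabled in $T$ that convert distinct arguments. Draw an arrow from $\alpha$ to $\beta\neq\alpha$ when $p_\alpha=c_\beta$. Each act has at most one outgoing arrow, so cycles are disjoint. Three acts that contain no cycle could be ordered with all arrows pointing forward, and would then satisfy the hypothesis of Lemma~\ref{lem:basic}(b). So a cycle remains after any one act is deleted. Hence the four acts form two cycles of length two.

Fix four such acts, and let $\gamma$ be any act enabled in $T$. If $\gamma$ converted a fifth argument, then substituting it for one of the four would leave that act's partner without an outgoing arrow. So $c_\gamma=c_\alpha$ for one of the four acts $\alpha$, and $r_\gamma=r_\alpha$. Substituting $\gamma$ for $\alpha$ shows that $p_\gamma=p_\alpha$. Thus $\gamma=\alpha$.

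\emph{Step 3: later states.} Steps 1 and 2 apply to every reachable state of the greatest size. Let $S$ be a reachable state included in such a state $T'$. It enables only acts enabled in $T'$, and it needs all four to have eight successors. So $S$ is split. Given a non-empty set $\Gamma$ of these acts, keep one act for each result to obtain $\Gamma'\subseteq\Gamma$. Then $S[\Gamma]\subseteq T'[\Gamma']$, and $T'[\Gamma']$ again has the greatest size. The lemma follows by induction. \qed
\end{proof}

\noindent\textbf{Grid systems.} The \emph{phase} $\ph(n)$ of $n\in\mathbb{N}$ is $\zero$ if $n=0$, and otherwise is $\odd$ or $\even$ according to parity. Put $\zero^+=\even^+=\odd$ and $\odd^+=\even$, so that $\ph(n+1)=\ph(n)^+$.

A \emph{grid system} has a finite non-empty set of \emph{types}, sets $P^1_\tau,P^2_\tau\subseteq\{\odd,\even\}$ for each type $\tau$, and a partial function $C(\tau,\sigma,\phi,\psi)\in\mathbb{F}_2$ of two types and two phases. We require $C(\tau,\tau,\phi,\psi)=0$. A \emph{solution} consists of values $X_\tau(m,n)\in\mathbb{F}_2$, for $m,n\in\mathbb{N}$, such that
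\begin{align}
X_\tau(m,n)&=X_\tau(m-1,n)&&\text{if }\ph(m)\in P^1_\tau,\label{eq:g1}\\
X_\tau(m,n)&=X_\tau(m,n-1)&&\text{if }\ph(n)\in P^2_\tau,\label{eq:g2}\\
X_\tau(m,n)&=X_\sigma(m,n)+\kappa&&\text{if }C(\tau,\sigma,\ph(m),\ph(n))=\kappa.\label{eq:g3}
\end{align}

\begin{lemma}\label{lem:grid}
From a Minsky machine one can compute a grid system that has a solution with finitely many non-zero values if the machine accepts, and has no solution if the machine rejects.
\end{lemma}
\begin{proof}
We first arrange that every configuration is reachable from only finitely many configurations. Using Minsky's prime coding, replace the machine by one that first increments counter 1 and then represents the counters $(m,n)$ by $(2^m3^n5^j,0)$, where $j$ is irrelevant. It performs an instruction in two loops.

The first loop moves counter 1 into counter 2, unit by unit, and finds its residue modulo 6. The residue settles the zero tests. It thus determines the next state and a factor $e/d\in\{2/1,3/1,5/2,5/3,1/1\}$ that effects the increment, the decrement or no change. The second loop repeatedly takes $d$ from counter 2 and then adds $e$ to counter 1, until counter 2 is empty. If counter 2 runs out in the middle of a group of $d$, the machine enters a new halting state; this never happens in the run from $(q_0,0,0)$. Since $d\le e$ and $d\le3$, in any run from any configuration the sum of the counters never falls more than 3 below its starting value. This gives the required finiteness.

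We now define the grid system. All sets $P^i_\tau$ not mentioned are empty.
\begin{enumerate}
\item Each machine state $q$ is a type.
\item Each instruction $x$, acting on counter $i$, has a \emph{lower} and an \emph{upper} state. These are $q$ and $q'$ for $x=(q,i,q',\epsilon)$, and $q''$ and $q$ for $x=(q,i,q',q'')$. For $\phi\in\{\odd,\even\}$ there is a type $(x,\phi)$ with $P^i_{(x,\phi)}=\{\phi\}$. Its value equals that of the upper state wherever coordinate $i$ has phase $\phi$. It equals that of the lower state wherever coordinate $i$ has a phase $\psi$ with $\psi^+=\phi$.
\item For each instruction $(q,i,q',q'')$, we have $X_q=X_{q'}$ wherever coordinate $i$ is $0$.
\item There is a type $\bot$ with $P^1_\bot=P^2_\bot=\{\odd,\even\}$, so that $X_\bot$ is constant. We have $X_{q_{\mathrm{no}}}=X_\bot$ everywhere, and $X_{q_0}(0,0)=X_\bot(0,0)+1$.
\end{enumerate}
Items 2 and 3 say precisely that $X_q(m,n)$, as a function of the configuration $(q,m,n)$, is unchanged by every machine step. So item 4 cannot hold if the machine rejects.

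If the machine accepts, put $X_q(m,n)=1$ exactly for the finitely many configurations that lead to the final configuration of the accepting run. By determinism, this function is unchanged by steps. Put $X_\bot=0$. Give each $X_{(x,\phi)}$ the values required by item 2, and $0$ where nothing is required. This is a solution with finitely many non-zero values. \qed
\end{proof}

\noindent\textbf{Gates.} A pair has three moves. If a specification offers it only two outcomes, one outcome must be used twice, and which one is a bit that the specification does not see. Gates will transport, erase, choose and compare such bits.

\emph{Letters} are $0,1,2$, and we index triples and $3\times3$ matrices by letters. A triple of letters has \emph{width} $k\in\{2,3\}$ if its set of entries is $\{0,\dots,k-1\}$. The \emph{majority} of a triple of width 2 is its repeated entry, read in $\mathbb{F}_2$.

A gate has a set of \emph{tiles}, and sets $\Row(a)$ and $\Col(b)$ of tiles for input letters $a$ and $b$. We use the following gates, where $k,l\in\{2,3\}$ and $\kappa\in\mathbb{F}_2$.
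\begin{center}\small
\begin{tabular}{l|c|c|c|c|c}
gate & tiles & $\Row(a)$ & $\Col(b)$ & input widths & output widths\\ \hline
$\Cross_{k,l}$ & $(a,b)$, $a<k$, $b<l$ & all $(a,\cdot)$ & all $(\cdot,b)$ & $(k,l)$ & $(k,l)$\\
$\Erase$ & $0,1,2$ & all tiles & all tiles & any but $(2,2)$ & $(3,3)$\\
$\Choose$ & $0,1$ & all tiles & all tiles & $(3,3)$ & $(2,2)$\\
$\Test_\kappa$ & $e_0,e_1,1,2$ & $\{e_a,1,2\}$ & $\{e_{b+\kappa},1,2\}$ & $(2,2)$ & $(3,3)$
\end{tabular}
\end{center}
Each tile $t$ has two output letters $a(t)$ and $b(t)$. They are $a$ and $b$ for the tile $(a,b)$. They are both $t$ for $t\in\{0,1,2\}$, and both $0$ for $e_0$ and $e_1$. If the output widths are $(k,l)$, then $a(\cdot)$ maps each set $\Col(b)$ bijectively to $\{0,\dots,k-1\}$, and $b(\cdot)$ maps each set $\Row(a)$ bijectively to $\{0,\dots,l-1\}$.

Let $\va=(a_0,a_1,a_2)$ and $\vb=(b_0,b_1,b_2)$ have widths allowed as inputs. A \emph{filling} of the gate for $\va,\vb$ is a $3\times3$ matrix $M$ of tiles whose row $i$ has entry set $\Row(a_i)$ and whose column $j$ has entry set $\Col(b_j)$. Column $j$ \emph{outputs} the triple $(a(M_{ij}))_i$, and row $i$ outputs $(b(M_{ij}))_j$. Every tile of the gate occurs in every filling. We need four facts.
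\begin{description}
\item[(G1)] $\Cross_{k,l}$ has the unique filling $M_{ij}=(a_i,b_j)$. Every column outputs $\va$ and every row outputs $\vb$. We call these gates \emph{crossings}.
\item[(G2)] $\Erase$ has the filling $M_{ij}=(i+j)\bmod3$ for all inputs.
\item[(G3)] For each $x\in\{0,1\}$ and all inputs, $\Choose$ has the filling with $1-x$ on the diagonal and $x$ elsewhere. All its outputs have majority $x$.
\item[(G4)] $\Test_\kappa$ has a filling iff the majorities of $\va$ and $\vb$ have sum $\kappa$.
\end{description}
Only (G4) needs an argument. In a filling, each row and each column has exactly one entry from $\{e_0,e_1\}$. These entries define a permutation $\pi$ with $a_i=b_{\pi(i)}+\kappa$. Such a permutation exists iff the majorities have sum $\kappa$. Conversely, given $\pi$, put $e_{a_i}$ at $(i,\pi(i))$ and $(j-\pi(i))\bmod3$ at every other $(i,j)$.

\medskip\noindent\textbf{The specification.} Fix a grid system with types $\tau_1,\dots,\tau_N$. Its \emph{control graph} has the points $\per_\phi$, $\pch_\phi$, $\pbr_{\phi,\tau}$ and $\pbit_{\phi,\tau}$, for all phases $\phi$ and types $\tau$. From a point $\xi$, the letter $i$ leads to the point $\xi\cdot i$ given by
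\begin{gather*}
\per_\phi\cdot i=\pch_\phi,\qquad \pch_\phi\cdot i=\pbr_{\phi,\tau_1},\qquad \pbit_{\phi,\tau}\cdot i=\per_{\zero},\\
\pbr_{\phi,\tau_j}\cdot i=
\begin{cases}
\pbit_{\phi,\tau_j}&\text{if }i=0,\\
\pbr_{\phi,\tau_{j+1}}&\text{if }i\neq0\text{ and }j<N,\\
\per_{\phi^+}&\text{if }i\neq0\text{ and }j=N.
\end{cases}
\end{gather*}
A path thus counts upwards, leaves the count through a bit point of some type, and starts again. The graph is strongly connected. Put $\xi_0=\pbr_{\zero,\tau_1}$. We assign a gate $G(\xi,\eta)$ to each ordered pair of points as follows.
\begin{enumerate}
\item If $\psi\notin P^2_\tau$, then $G(\pbit_{\phi,\tau},\per_\psi)=\Erase$ and $G(\pbit_{\phi,\tau},\pch_\psi)=\Choose$.
\item If $\phi\notin P^1_\sigma$, then $G(\per_\phi,\pbit_{\psi,\sigma})=\Erase$ and $G(\pch_\phi,\pbit_{\psi,\sigma})=\Choose$.
\item $G(\pch_\phi,\per_\zero)=G(\per_\zero,\pch_\phi)=\Erase$.
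\item If $C(\tau,\sigma,\phi,\psi)=\kappa$, then $G(\pbit_{\phi,\tau},\pbit_{\psi,\sigma})=\Test_\kappa$.
\item In all other cases $G(\xi,\eta)=\Cross_{k,l}$, where $k=2$ iff $\xi$ is a bit point, and $l=2$ iff $\eta$ is a bit point.
\end{enumerate}
In particular, $G(\xi,\eta)$ is a crossing whenever $\xi$ or $\eta$ is a branch point.

\begin{lemma}\label{lem:widths}
Let $\xi\to\xi'$ and $\eta\to\eta'$ be edges of the control graph. Let $k$ be the first output width of $G(\xi',\eta)$, and $l$ the second output width of $G(\xi,\eta')$. Then $(k,l)$ is allowed as the input widths of $G(\xi',\eta')$.
\end{lemma}
\begin{proof}
Suppose that $\xi'$ is not a bit point. Then $k=3$ unless $G(\xi',\eta)=\Choose$. In that case $\xi'$ is a choose point and $\eta'=\per_\zero$, so $G(\xi',\eta')=\Erase$.

Suppose that $\xi'$ is a bit point. Then $k=2$ unless $G(\xi',\eta)$ is $\Erase$ or a test. It is $\Erase$ exactly when $G(\xi',\eta')=\Choose$. If it is a test, then $\eta'=\per_\zero$ and $G(\xi',\eta')=\Erase$.

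The symmetric statements hold for $l$. This settles every case except $G(\xi',\eta')=\Erase$. There, one of $\xi',\eta'$ is an erase point, and the corresponding width is 3. \qed
\end{proof}

Consider tuples $(\xi,\eta,t,g)$, where $t$ is a tile of $G(\xi,\eta)$ and $g\in\mathbb{Z}_4^2$. The \emph{position} of such a tuple is $(\xi',\eta')=(\xi\cdot a(t),\eta\cdot b(t))$. Its successors are of three kinds:
\begin{description}
\item[horizontal] $(\xi',\eta,t',g+(1,0))$, for $t'$ in the set $\Col(b(t))$ of $G(\xi',\eta)$;
\item[vertical] $(\xi,\eta',t',g+(0,1))$, for $t'$ in the set $\Row(a(t))$ of $G(\xi,\eta')$;
\item[diagonal] $(\xi',\eta',t',g+(1,1))$, for every tile $t'$ of $G(\xi',\eta')$.
\end{description}
These sets are defined by Lemma~\ref{lem:widths}. The specification $K$ consists of the tuples reachable from the root $(\xi_0,\xi_0,(1,1),(0,0))$, with $\ell(s)=\{s\}$. It has the following properties.
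\begin{description}
\item[(K1)] Every node has between 8 and 15 successors. Indeed, their number is $k+l$ plus the number of tiles of $G(\xi',\eta')$, with $k,l$ as in Lemma~\ref{lem:widths}.
\item[(K2)] Because of the component $g$, there is no loop, and no edge has the same start and end as a path of three edges. In a triangle $s\to s'\to s''$, $s\to s''$, one of the first two edges is horizontal, the other is vertical, and the third is diagonal.
\item[(K3)] A horizontal edge changes the position from $(\xi',\eta')$ to $(\xi'\cdot a(t'),\eta')$. This is because letters affect the control graph only at branch points, where all gates are crossings. If $\xi'$ is a branch point, $a(t')$ takes all three values. The symmetric statements hold for vertical edges. Hence the position $(\xi_0,\xi_0)$ can be reached from every node.
\end{description}

Let $W=\{0,1,2\}^*$, with empty word $\varepsilon$, and let $\xi_u$ be the point to which $u\in W$ leads from $\xi_0$. (The subscript in $\xi_0$ is not a word; we have $\xi_\varepsilon=\xi_0$.) A \emph{tiling} gives, for every $(u,v)\in W^2$, triples $\va(u,v)$ and $\vb(u,v)$ and a filling $M(u,v)$ of $G(\xi_u,\xi_v)$ for them, such that its column $j$ outputs $\va(u,vj)$ and its row $i$ outputs $\vb(ui,v)$.

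\begin{lemma}\label{lem:sound}
If a bounded framework realises $K$, then the grid system has a solution.
\end{lemma}
\begin{proof}
Let $h$ be the projection. Call a transition horizontal, vertical or diagonal according to its image, and give each state the position of its image. By (K1) and (K2), Lemma~\ref{lem:split} applies. Paths of $K$ lift along $h$. So by (K3) there is a reachable state $S_0$ at position $(\xi_0,\xi_0)$ such that it and all states reachable from it are split. We work among these states.

\emph{Step 1: directions of pairs.} By (\ref{eq:diamond}) and (K2), a transition that uses both pairs is diagonal, and a move of a single pair is horizontal or vertical. Call a pair horizontal (vertical) in a state if all three of its moves are. The same two facts give:
\begin{itemize}
\item[$(*)$] If one pair of a state is horizontal and the other is vertical, then after a move of either pair, the other is still a pair and has the same direction.
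\end{itemize}
We claim that the premise of $(*)$ holds in every state $S$ whose position carries a crossing. Suppose that $\Gamma$ and $\Delta$ are horizontal moves of different pairs, and that $h(S[\Gamma])$ and $h(S[\Delta])$ have tiles $t_1$ and $t_2$. Then $S[\Gamma\cup\Delta]$ is a vertical successor of both states. The tile of its image lies in $\Row(a(t_1))\cap\Row(a(t_2))$ of the crossing, so $a(t_1)=a(t_2)$. If both pairs had horizontal moves, all horizontal moves would therefore give the same letter $a(\cdot)$. But the horizontal successors of $h(S)$ give at least two letters. So at most one pair has horizontal moves, and likewise at most one has vertical moves. The claim follows.

\emph{Step 2: a tiling.} Put $S(\varepsilon,\varepsilon)=S_0$. Suppose that $S(u,\varepsilon)$ has position $(\xi_u,\xi_0)$. This position carries a crossing, so the state has a horizontal pair $E_u$. Number its moves $E_u^0,E_u^1,E_u^2$. If $\xi_u$ is a branch point, do so in such a way that $E_u^i$ gives the letter $a(\cdot)=i$. Put $S(ui,\varepsilon)=S(u,\varepsilon)[E_u^i]$, which has position $(\xi_{ui},\xi_0)$. Define $S(\varepsilon,v)$ and its vertical pair $F_v$, with moves $F_v^j$, symmetrically.

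By induction on $|u|+|v|$ we extend these to states $S(u,v)$ with horizontal pair $E_u$ and vertical pair $F_v$, such that
\[
S(ui,v)=S(u,v)[E_u^i]\qquad\text{and}\qquad S(u,vj)=S(u,v)[F_v^j].
\]
When $u$ or $v$ is empty, the statement about pairs follows from $(*)$. For the induction step, put $S(ui,vj)=S(u,v)[E_u^i\cup F_v^j]$. By (\ref{eq:diamond}), this equals both $S(ui,v)[F_v^j]$ and $S(u,vj)[E_u^i]$. By $(*)$, it inherits the horizontal pair $E_{ui}$ from $S(ui,v)$ and the vertical pair $F_{vj}$ from $S(u,vj)$. By (K3), the position of $S(u,v)$ is $(\xi_u,\xi_v)$.

Let $t(u,v)$ be the tile of $h(S(u,v))$, and put
\[
M(u,v)_{ij}=t(ui,vj),\quad \va(u,v)_i=a(t(ui,v)),\quad \vb(u,v)_j=b(t(u,vj)).
\]
The two triples have allowed widths by Lemma~\ref{lem:widths}. The vertical successors of $S(ui,v)$ are exactly the states $S(ui,vj)$, and $h$ maps them onto the vertical successors of $h(S(ui,v))$. So row $i$ of $M(u,v)$ has entry set $\Row(\va(u,v)_i)$. The argument for columns is symmetric, and we have a tiling.

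\emph{Step 3: a solution.} Let $u_{m,\tau}$ be the word $1\cdots10$ whose path passes exactly $m$ erase points and ends at $\pbit_{\ph(m),\tau}$. At $(u_{m,\tau},u_{n,\sigma})$ both inputs have width 2. Branch points carry only crossings, so by (G1) the triple $\va(u_{m,\tau},u_{n,\sigma})$ does not depend on $\sigma$. Let $X_\tau(m,n)$ be its majority. If $\ph(n)\in P^2_\tau$, then the gates of $\pbit_{\ph(m),\tau}$ with $\per_{\ph(n)}$ and $\pch_{\ph(n)}$ are crossings too. Hence $X$ satisfies (\ref{eq:g2}).

Symmetrically, the majority $Y_\sigma(m,n)$ of $\vb(u_{m,\tau},u_{n,\sigma})$ does not depend on $\tau$, and $Y$ satisfies (\ref{eq:g1}). By (G4), we have $X_\tau(m,n)=Y_\sigma(m,n)+\kappa$ whenever $C(\tau,\sigma,\ph(m),\ph(n))=\kappa$. Taking $\sigma=\tau$ gives $X=Y$. So $X$ satisfies (\ref{eq:g1}), (\ref{eq:g2}) and (\ref{eq:g3}). \qed
\end{proof}

\begin{lemma}\label{lem:complete}
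If the grid system has a solution $X$ with finitely many non-zero values, then a finite framework realises $K$.
\end{lemma}
\begin{proof}
Define the \emph{count} $m(u)$ of a word along its path. It starts at $0$, is reset to $0$ on entering $\per_\zero$, and increases by one on entering any other erase point. The point $\xi_u$ then has phase $\ph(m(u))$.

\emph{Step 1: a tiling.} Put $\va(u,\varepsilon)=(0,1,X_\tau(m(u),0))$ if $\xi_u$ is a bit point of type $\tau$, and $\va(u,\varepsilon)=(0,1,2)$ otherwise. Define $\vb(\varepsilon,v)$ symmetrically. We choose $M(u,v)$ by induction on $|u|+|v|$; the input widths are allowed by Lemma~\ref{lem:widths}. At crossings and at $\Erase$ gates, use (G1) and (G2). At a $\Choose$ gate, use (G3) with $x=X_\tau(m(u),m(v))$, where $\tau$ is the type of the bit point involved. At a test, use a filling that depends only on the gate and its inputs. We must show that one exists.

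Let $\xi_u$ be a bit point of type $\tau$. We claim that $\va(u,v)$ has majority $X_\tau(m(u),m(v))$ whenever $\xi_v$ is a branch point or a bit point. This holds for $v=\varepsilon$. It is preserved on going from a branch point to a branch or bit point. It remains to consider arrival from $\pch_\psi$. If $\psi\notin P^2_\tau$, the claim holds by (G3). If $\psi\in P^2_\tau$, then $\psi\ne\zero$. Since the previous branch point, only crossings have been passed and the count has increased by one, so (\ref{eq:g2}) gives the claim. The symmetric claim for $\vb$ uses (\ref{eq:g1}). By (\ref{eq:g3}) and (G4), every test has a filling.

For non-empty words, put
\[
\lambda(ui,vj)=\bigl(\xi_u,\ \xi_v,\ M(u,v)_{ij},\ (|u|,|v|)\bmod4\bigr).
\]
If $\xi_u$ is a branch point, then $\va(u,v)=(0,1,2)$ for all $v$, and symmetrically for $\xi_v$. So $\lambda(ui,vj)$ has position $(\xi_{ui},\xi_{vj})$. By the definition of a tiling, for non-empty $u$ and $v$ the horizontal, vertical and diagonal successors of $\lambda(u,v)$ are exactly the tuples $\lambda(ui,v)$, $\lambda(u,vj)$ and $\lambda(ui,vj)$, respectively. Also, $\lambda(1,1)$ is the root.

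\emph{Step 2: finite memory.} Choose $L$ such that $X_\tau(m,n)=0$ whenever $m\ge L$ or $n\ge L$, and put $\bar m(u)=\min(m(u),L)$. The \emph{summary} of the second word $v$ consists of:
\begin{itemize}
\item $\xi_v$, $\bar m(v)$ and $|v|\bmod4$;
\item for each point $\xi$, the triple $(\xi_{v'},\bar m(v'),j)$, where $v'j$ is the longest prefix of $v$ such that $G(\xi,\xi_{v'})$ is not a crossing, if there is one.
\end{itemize}
The summary of the first word $u$ is defined symmetrically. There are finitely many summaries, and they can be updated letter by letter.

The summaries of $u$ and $v$ determine $M(u,v)$. Indeed, at an $\Erase$ or $\Choose$ gate the filling depends only on the two points and the two values of $\bar m$. At any other gate it depends only on the gate and its inputs. There $\va(u,v)$ is either $\va(u,\varepsilon)$ or the output of column $j$ of $M(u,v')$, where $v'j$ is the prefix recorded for $\xi_u$. The gate at $(u,v')$ is $\Erase$ or $\Choose$, because a test is directly followed by $\Erase$. So the summaries determine $\va(u,v)$, and likewise $\vb(u,v)$.

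\emph{Step 3: the framework.} By Step 2, there are two finite deterministic automata over the letters whose states after reading $u$ and $v$, respectively, determine $\lambda(1u,1v)$. Each automaton stores the last letter of its word $1u$ or $1v$ and the summary of the rest. Identify the three letters with the three non-empty subsets of $\{1,2\}$, and implement each automaton by two agents, using Lemma~\ref{lem:stamps}. The four agents together form a pairwise system. Each of its steps feeds an arbitrary letter to the first automaton, to the second, or to each of them. By Step 1, $\lambda$ induces a projection to $K$, and Lemma~\ref{lem:agents} applies. \qed
\end{proof}

\begin{theorem}[Undecidability]\label{thm:main}
With unconstrained reference sets, the problem whether a specification is realised by a finite framework is $\Sigma^0_1$-complete, and the problem whether it is realised by a bounded framework is undecidable. Both statements hold already for specifications with injective labels and at most 15 successors per node.
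\end{theorem}
\begin{proof}
Given a Minsky machine, compute the grid system of Lemma~\ref{lem:grid} and then its specification $K$. If the machine accepts, a finite framework realises $K$, by Lemma~\ref{lem:complete}. If it rejects, no bounded framework does, by Lemma~\ref{lem:sound}. Finite frameworks are bounded, so each of the two problems separates accepting from rejecting machines. The first problem is also recursively enumerable, since we can list the finite frameworks and test each for bisimilarity with $K$. The facts recalled in Section~2 complete the proof. \qed
\end{proof}

Arisaka and Satoh \cite{ArisakaSatoh18} reason about \APA\ dynamics in computation tree logic (CTL). Consider CTL over $\hookrightarrow$, evaluated at the initial state, with atoms of the form ``$o$ is acceptable''.

\begin{corollary}
Among specifications that a finite framework realises, the least number of arguments needed has no computable bound in terms of the size of the specification. The CTL formulas true in all finite frameworks are not recursively enumerable, and so have no effective sound and complete axiomatisation.
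\end{corollary}
\begin{proof}
A computable bound would let us decide finite realisability by exhaustive search. For the second claim, let $\chi_s$ say that the acceptable members of $O$ are exactly those of $\ell(s)$. If $\ell$ is injective, a framework realises $K$ iff it satisfies
\[
\chi_{s_0}\wedge\mathbf{AG}\bigwedge_s\Bigl(\chi_s\supset\Bigl(\bigwedge_{s\to s'}\mathbf{EX}\chi_{s'}\ \wedge\ \mathbf{AX}\bigvee_{s\to s'}\chi_{s'}\Bigr)\Bigr).
\]
The negation of this formula is true in all finite frameworks iff none realises $K$. By Theorem~\ref{thm:main}, that condition is not recursively enumerable. \qed
\end{proof}

\noindent\textbf{Conclusion.} Finite \APA\ frameworks realise every finite specification once a reference set may be fixed. When reference sets are unconstrained, they realise all specifications of branching at most three and all in which every node has a loop, they miss some of branching four, and no algorithm tells which specifications they realise. We leave open whether realisability remains undecidable for frameworks with a finite initial state whose reachable states may grow without bound.

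\begin{thebibliography}{12}

\bibitem{Arisaka19}
R.~Arisaka.
\newblock Turing-Completeness of Dynamics in Abstract Persuasion Argumentation.
\newblock arXiv:1903.07837, 2019.

\bibitem{ArisakaIto20}
R.~Arisaka and T.~Ito.
\newblock Numerical Abstract Persuasion Argumentation for Expressing Concurrent Multi-Agent Negotiations.
\newblock arXiv:2001.08335, 2020.

\bibitem{ArisakaSatoh18}
R.~Arisaka and K.~Satoh.
\newblock Abstract Argumentation / Persuasion / Dynamics.
\newblock In {\em PRIMA}, pages 331--343, 2018.

\bibitem{Dung95}
P.~M. Dung.
\newblock On the Acceptability of Arguments and Its Fundamental Role in Nonmonotonic Reasoning, Logic Programming and n-Person Games.
\newblock {\em Artificial Intelligence}, 77(2):321--357, 1995.

\bibitem{Dunne15}
P.~E. Dunne, W.~Dvo\v{r}\'ak, T.~Linsbichler, and S.~Woltran.
\newblock Characteristics of Multiple Viewpoints in Abstract Argumentation.
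\newblock {\em Artificial Intelligence}, 228:153--178, 2015.

\bibitem{HKKM19}
C.~Hampson, S.~Kikot, A.~Kurucz, and S.~Marcelino.
\newblock Non-finitely Axiomatisable Modal Product Logics with Infinite Canonical Axiomatisations.
\newblock arXiv:1905.09536, 2019.

\bibitem{HHK02}
R.~Hirsch, I.~Hodkinson, and A.~Kurucz.
\newblock On Modal Logics between $\mathbf{K}\times\mathbf{K}\times\mathbf{K}$ and $\mathbf{S5}\times\mathbf{S5}\times\mathbf{S5}$.
\newblock {\em Journal of Symbolic Logic}, 67(1):221--234, 2002.

\bibitem{IsraeliLi93}
A.~Israeli and M.~Li.
\newblock Bounded Time-Stamps.
\newblock {\em Distributed Computing}, 6(4):205--209, 1993.

\bibitem{Linsbichler16}
T.~Linsbichler, J.~P\"uhrer, and H.~Strass.
\newblock Characterizing Realizability in Abstract Argumentation.
\newblock arXiv:1603.09545, 2016.

\bibitem{Minsky67}
M.~L. Minsky.
\newblock {\em Computation: Finite and Infinite Machines}.
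\newblock Prentice Hall, 1967.

\bibitem{PnueliRosner90}
A.~Pnueli and R.~Rosner.
\newblock Distributed Reactive Systems Are Hard to Synthesize.
\newblock In {\em FOCS}, pages 746--757, 1990.

\bibitem{Rogers67}
H.~Rogers, Jr.
\newblock {\em Theory of Recursive Functions and Effective Computability}.
\newblock McGraw-Hill, 1967.

\end{thebibliography}
\end{document}
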